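# Polynomial approximation of metrically subregular constraint systems over convex semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which derivatives a smooth constraint system $g(x)\in C$ can have at a point where it is metrically subregular. Let $x\in\mathbb R^n$, and let $C\subset\mathbb R^m$ be closed, convex and semialgebraic. We prove that for every $k$ there is a number $N$, depending only on $C$, $n$ and $k$, such that each subregular system of class $\mathcal C^N$ shares its derivatives up to order $k$ at the reference point with a subregular polynomial system of degree at most $N$. Hence the strongest necessary condition of order $k$ for subregularity of $\mathcal C^\infty$ systems is a finite Boolean combination of polynomial inequalities. An algorithm computes it if $C$ is defined over the rationals. The same holds for necessary optimality conditions under metric subregularity. Already for $n=k=2$, the number $N$ cannot be bounded independently of $C$, and the theorem fails without semialgebraicity.

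**Key words.** Metric subregularity, constraint qualification, necessary conditions, Artin approximation, semialgebraic sets

**AMS subject classifications.** 90C31, 49J53, 14P10, 13B40

## 1. Introduction

A multifunction $G:\mathbb R^n\rightrightarrows\mathbb R^m$ is *metrically subregular* at $(\bar x,\bar y)\in\operatorname{gph}G$ if, for some $\kappa>0$, the estimate $\mathrm d(x,G^{-1}(\bar y))\le\kappa\,\mathrm d(\bar y,G(x))$ holds for all $x$ near $\bar x$. Our subject is this property for the constraint system

$$0\in G(x):=g(x)-C,\tag{1.1}$$

where $g$ is continuously differentiable and $C$ is closed and convex. We take $(\bar x,\bar y)=(0,0)$ and write $\Omega_g:=g^{-1}(C)$. We call $g$ *subregular* if $g(0)\in C$ and

$$\mathrm d(x,\Omega_g)\le\kappa\,\mathrm d(g(x),C)\quad\text{for some $\kappa>0$ and all $x$ near }0.\tag{1.2}$$

Gfrerer [9], [10] gave a sufficient and a necessary second order condition for (1.2), which differ essentially in the strictness of one inequality. The sufficient condition has been carried over to disjunctive systems [11] and to higher orders [5]. The necessary side has received less attention, although the rules for second order tangent sets under subregularity, see e.g. [6], can be read as necessary conditions. The necessary condition of [9] is not the strongest possible: it admits derivatives that no subregular $\mathcal C^2$ system has (Example 4.2).

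This raises the question whether the search for stronger conditions ever ends. Let $T_kg$ be the Taylor polynomial of order $k$ of $g$ at $0$. The strongest necessary condition of order $k$ for smooth systems is membership in

$$\mathcal R_k:=\{T_kg\mid g\text{ is of class $\mathcal C^\infty$ and subregular}\}.$$

This definition ranges over an infinite dimensional family of mappings, and finitely many derivatives do not in general determine subregularity. So it is not clear that $\mathcal R_k$ has a finite description. Nor is it clear that analytic or polynomial mappings produce the same set.

We settle both points for every $k$ when $C$ is semialgebraic. This covers nonlinear, second order cone and semidefinite constraints, together with equality constraints. Theorem 3.6 gives a number $N$ such that $\mathcal C^N$ mappings, $\mathcal C^\infty$ mappings and polynomial mappings of degree at most $N$ all produce $\mathcal R_k$. In particular $\mathcal R_k$ is semialgebraic, and it is computable from a rational description of $C$. Corollary 4.1 extends this to optimality conditions.

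If $C$ has interior points, a small relaxation of the constraints gives the polynomial mapping. The difficulty lies in sets such as $\{0\}\times\mathbb S^d_+$, where subregularity may force exact identities among the components of $g$. We first express subregularity as the inclusion of the range of $g$ in a closed semialgebraic set. We then combine the Positivstellensatz with Artin's approximation theorem [2], using the ultraproduct method of Becker, Denef, Lipshitz and van den Dries [4]. This yields algebraic functions, which in a general approximation problem cannot be replaced by polynomials. Here they can, because we are free to move the solution set.

We obtain no closed formula for $\mathcal R_k$ and no explicit bound on $N$ in general. Nonconvex sets $C$ and infinite dimensional spaces are not treated.

## 2. Preliminaries

The set $C\subset\mathbb R^m$ is always nonempty, closed and convex. Where indicated, we also use the following hypothesis.

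**Assumption 1.** *The set $C$ is semialgebraic.*

Norms are Euclidean, $\sigma_C$ is the support function of $C$, and $t_-:=\max\{-t,0\}$. With $\Pi$ the projection onto $C$, we put $\nu(y):=y-\Pi(y)$. The mapping $\nu$ is Lipschitz and $\|\nu(y)\|=\mathrm d(y,C)$. Two mappings *agree to order $k$* if they have the same Taylor polynomial $T_k$. We write $x=(x',x_n)$. Subregularity is invariant under local $\mathcal C^1$ diffeomorphisms fixing $0$.

The first lemma is a form of the slope criterion for error bounds, cf. [13, Prop. 3.1], with the Jacobian frozen at the origin. For a matrix $A$ and $\kappa>0$ define

$$K(A,\kappa):=\{y\in\mathbb R^m\mid \|\nu(y)\|\le\kappa\|A^T\nu(y)\|\}.$$

This set is closed and contains $C$.

**Lemma 2.1.** *Let $g$ be of class $\mathcal C^1$, with $g(0)\in C$ and $A:=Dg(0)$. Then $g$ is subregular if and only if, for some $\kappa>0$, it maps a neighborhood of $0$ into $K(A,\kappa)$. Moreover, if (1.2) holds with constant $\kappa_0$ and $\epsilon>0$, then for all $x$ near $0$ and all unit vectors $\lambda$,*

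$$\langle\lambda,g(x)\rangle-\sigma_C(\lambda)\le\kappa_0(\|A^T\lambda\|+\epsilon)\,\mathrm d(g(x),C).\tag{2.1}$$

*Proof.* Assume (1.2), and let $\tilde x$ be a point of $\Omega_g$ nearest to $x$. Then $\|\tilde x\|\le2\|x\|$. For small $x$, the left side of (2.1) is at most

$$\langle\lambda,g(x)-g(\tilde x)\rangle\le(\|A^T\lambda\|+\epsilon)\|x-\tilde x\|,$$

which gives (2.1). If $g(x)\notin C$ and $\lambda=\nu(g(x))/\|\nu(g(x))\|$, the left side equals $\mathrm d(g(x),C)$. The choice $\epsilon=1/(2\kappa_0)$ now yields $g(x)\in K(A,2\kappa_0)$.

Conversely, let $g$ map a neighborhood of $0$ into $K(A,\kappa)$. Where $r:=\mathrm d(g(\cdot),C)$ is positive, it is differentiable with gradient $Dg(x)^T\nu(g(x))/r(x)$. On a small closed ball $B$ around $0$, this gradient has norm at least $1/(2\kappa)$. Given $x$ near $0$, let $\tilde x$ minimize $r+\|\cdot-x\|/(3\kappa)$ over $B$. Then $\|\tilde x-x\|\le3\kappa r(x)$, so $\tilde x$ is interior to $B$. If $r(\tilde x)>0$, then $\|\nabla r(\tilde x)\|\le1/(3\kappa)$, which is impossible. Hence $\tilde x\in\Omega_g$. □

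Lemma 2.1 suggests the following necessary condition of order $N\ge1$, where again $A=Dg(0)$:

$$\|\nu(g(x))\|\le\kappa\|A^T\nu(g(x))\|+o(\|x\|^N)\quad\text{for some }\kappa>0.\tag{$*_N$}$$

For $g$ of class $\mathcal C^N$ it depends only on $T_Ng$, since $\nu$ is Lipschitz. It implies

$$\mathrm d(g(x),K(A,2\kappa))=o(\|x\|^N).\tag{2.2}$$

Indeed, if $g(x)\notin K(A,2\kappa)$, the first term on the right of $(*_N)$ is less than half the left side. Thus $\mathrm d(g(x),C)=o(\|x\|^N)$ at such points.

**Lemma 2.2.** *Let $g$ be subregular.*

1. *Let $\phi$ be a $\mathcal C^1$ function with $D\phi(0)=0$ and $\phi\ge0$ on $\Omega_g$ near $0$. Then for each $\epsilon>0$ we have $\phi(x)_-\le\epsilon\,\mathrm d(g(x),C)$ near $0$.*
2. *Let $\tilde g$ be of class $\mathcal C^1$, with $D\tilde g(0)=Dg(0)$ and $\tilde g=g$ on $\Omega_g$ near $0$. Then $\tilde g$ is subregular and $\Omega_{\tilde g}=\Omega_g$ near $0$.*

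*Proof.* With $\tilde x$ a point of $\Omega_g$ nearest to $x$, we have $\phi(x)\ge\phi(\tilde x)-o(\|x-\tilde x\|)$. Part 1 follows from (1.2). Applying it to the components of $\pm(\tilde g-g)$ gives $\|\tilde g(x)-g(x)\|\le\frac12\mathrm d(g(x),C)$ near $0$. So $\mathrm d(\tilde g(x),C)$ lies between $\frac12$ and $\frac32$ times $\mathrm d(g(x),C)$, which proves part 2. □

We need four results from algebra. In them, $R$ is any real closed field.

**(F1)** Every first order formula in the language of ordered rings is equivalent, over all real closed fields simultaneously, to a quantifier free formula, and this formula can be computed. The field of Puiseux series over $R$ is real closed. See [3, Ch. 2].

**(F2)** An open semialgebraic subset of $R^m$ is a finite union of sets $\{q_1>0,\dots,q_l>0\}$ with $q_i\in R[y]$; see [7, Thm. 2.7.2].

**(F3)** Let $f_1,\dots,f_l$ belong to a commutative ring. Suppose that no homomorphism into a real closed field makes all of them positive. Then there are an integer $\mu\ge0$ and sums of squares $s_e$ in the ring with

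$$\sum_{e\in\{0,1\}^l}s_e\,f_1^{e_1}\cdots f_l^{e_l}+(f_1\cdots f_l)^{2\mu}=0;\tag{2.3}$$

see [7, Prop. 4.4.1].

For the last result, let $z$ be one further variable. Call $F\in R[x,z]$ *étale* if it is monic in $z$ and $F(0,0)=0\ne\partial_zF(0,0)$. Then $F(x,\zeta(x))=0$ has a unique solution $\zeta\in R[[x]]$ with $\zeta(0)=0$. Substituting $\zeta$ for $z$ embeds the local ring $(R[x,z]/(F))_{(x,z)}$ in $R[[x]]$.

**(F4)** Every solution in $R[[x]]$ of a finite system of polynomial equations over $R$ is congruent modulo $(x)^{k+1}$ to a solution whose entries all lie in one such local ring. This is Artin's theorem [2, Thm. 1.10], combined with the description of the henselization by standard étale algebras [14, Chs. V, VIII].

Over $\mathbb R$ the series $\zeta$ converges. We say that an analytic germ $h:(\mathbb R^n,0)\to\mathbb R^m$ has *complexity at most $D$* if

$$h(x)=\frac{P(x,\zeta(x))}{u(x,\zeta(x))},\qquad u(0,0)\ne0,\tag{2.4}$$

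where $F$ is étale and the polynomials $F$, $u$ and the components of $P$ have degree at most $D$.

## 3. Polynomial approximation of subregular systems

### 3.1. A general approximation result for mappings into semialgebraic sets

An *arc* is an element $\gamma\in(tR[[t]])^n$. The sign of a nonzero series in $t$ is the sign of its lowest nonzero coefficient. The next lemma is a formal curve selection lemma, cf. [1, Ch. VII]. We include a proof of the version we need.

**Lemma 3.1.** *Let $R$ be real closed, let $f_1,\dots,f_l\in R[[x]]$, and let $\varphi$ be a ring homomorphism from $R[[x]]$ into a real closed field. Then there is an arc $\gamma$ such that $f_i(\gamma(t))$ and $\varphi(f_i)$ have the same sign for every $i$.*

*Proof.* We use induction on $n$. The case $n=0$ holds because the positive elements of $R$ are squares.

Discard the $f_i$ that are zero. After a linear change of variables, Weierstrass preparation gives $f_i=u_iW_i$. Here $u_i$ is a unit, and $W_i\in R[[x']][x_n]$ is monic of degree $d_i$ with lower coefficients vanishing at $0$. Since $u_i$ is $u_i(0)$ times the square of a unit, it has the sign of $u_i(0)$ under $\varphi$ and along every arc. So we may assume $f_i=W_i$.

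Consider the statement that some $\xi$ gives each $W_i(\xi)$ the sign of $\varphi(f_i)$. By (F1) it is equivalent to a Boolean combination of sign conditions on integer polynomials in the coefficients of the $W_i$. It holds after $\varphi$ is applied to these coefficients, with $\xi=\varphi(x_n)$. By the induction hypothesis, it also holds in the field of Puiseux series after a suitable arc $\gamma'$ is substituted for $x'$. Let the Puiseux series $\xi$ be a witness.

If $\xi$ has order at most $0$, then $W_i(\gamma',\xi)$ has the sign of $\xi^{d_i}$, because the lower coefficients have order at least $1$. The same signs are then obtained from $\pm t^{1/(d+1)}$, where $d=\max_i d_i$ and the sign is that of $\xi$. Hence we may assume that $\xi$ is zero or has positive order. Replacing $t$ by a suitable power of $t$ turns $(\gamma',\xi)$ into the required arc. □

The following proposition turns approximate inclusions into exact ones, uniformly in a parameter.

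**Proposition 3.2.** *Let $S\subset\mathbb R^s\times\mathbb R^m$ be semialgebraic with closed fibers $S_a$, $a\in\mathbb R^s$. For all $n$ and $k$ there is a number $D$ with the following property. If $a\in\mathbb R^s$ and $p:\mathbb R^n\to\mathbb R^m$ is a polynomial mapping with*

$$\mathrm d(p(x),S_a)=o(\|x\|^D),$$

*then there is a germ $h$ of complexity at most $D$ that agrees with $p$ to order $k$ and maps a neighborhood of $0$ into $S_a$.*

*Proof.* Suppose that for every $j\in\mathbb N$ there is a counterexample $(a^{(j)},p^{(j)})$ with $D=j$. Fix a nonprincipal ultrafilter on $\mathbb N$, and let $R$ be the corresponding ultrapower of $\mathbb R$. This field is real closed. By Łoś's theorem, a first order statement about finitely many elements of $R$ is true exactly when it is true for their $j$-th components for almost all $j$, in the sense of the ultrafilter. A superscript $(j)$ denotes components, taken coefficientwise for polynomials.

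Let $a\in R^s$ have the components $a^{(j)}$. Let $\hat p\in R[[x]]^m$ be the series whose coefficients are the classes of the coefficients of the $p^{(j)}$. The formula defining $S$ defines a closed fiber $S_a\subset R^m$. By (F2), its complement is a finite union of sets

$$U=\{q_1>0,\dots,q_l>0\}.$$

For almost all $j$, the corresponding sets $U^{(j)}$ have the complement of $S_{a^{(j)}}$ as their union.

*Step 1.* Fix one set $U$ and put $f_i:=q_i(\hat p)$. We claim that no homomorphism from $R[[x]]$ into a real closed field makes all $f_i$ positive.

Otherwise Lemma 3.1 gives an arc $\gamma$ with $f_i(\gamma(t))=c_it^{r_i}+\cdots$ and $c_i>0$. Let $r:=\max_i r_i$. We may truncate $\gamma$ after degree $r$. The coefficients of $f_i(\gamma(t))$ up to degree $r$ are integer polynomials in finitely many coefficients of $q_i$, $\hat p$ and $\gamma$. Hence, for almost all $j$,

$$q_i^{(j)}\big(p^{(j)}(\gamma^{(j)}(t))\big)=c_i^{(j)}t^{r_i}+O(t^{r_i+1}),\qquad c_i^{(j)}>0.$$

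Take such a $j\ge r$. By hypothesis there are points $y(t)\in S_{a^{(j)}}$ with $y(t)=p^{(j)}(\gamma^{(j)}(t))+o(t^r)$. For small $t>0$, all $q_i^{(j)}(y(t))$ are then positive. So $y(t)\in U^{(j)}$, a contradiction.

*Step 2.* By (F3), each set $U$ yields an identity (2.3) in $R[[x]]$. Write out the sums of squares, and regard $\hat p$ and the series being squared as unknowns. The identities then form a finite system of polynomial equations over $R$ with a solution in $R[[x]]$.

By (F4) there is a solution in a ring $(R[x,z]/(F))_{(x,z)}$ whose part $h$, corresponding to $\hat p$, satisfies $h\equiv\hat p$ modulo $(x)^{k+1}$. Write all its entries as fractions with a common denominator $u$, where $u(0,0)\ne0$. After multiplication by a polynomial not vanishing at the origin, each equation says that a certain polynomial is a multiple of $F$.

These are finitely many conditions on finitely many elements of $R$. So is the congruence, since the Taylor coefficients of $h$ are rational functions of the coefficients of its numerator, $u$ and $F$, with denominators that are products of powers of $u(0,0)$ and $\partial_zF(0,0)$. All these conditions therefore hold for almost all components.

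*Step 3.* For almost all $j$ we thus obtain a real analytic germ $h^{(j)}$ that agrees with $p^{(j)}$ to order $k$. Its complexity is bounded by a number $D_0$ independent of $j$. For every $U$, the functions $q_i^{(j)}(h^{(j)}(x))$ satisfy an identity (2.3) near $0$, with sums of squares of real analytic functions. They cannot all be positive at one point, since the left side of (2.3) would then be positive. So $h^{(j)}$ maps a neighborhood of $0$ into $S_{a^{(j)}}$. For $j\ge D_0$, this contradicts the choice of $(a^{(j)},p^{(j)})$. □

### 3.2. From algebraic functions to polynomials

The germ $h$ in Proposition 3.2 cannot in general be polynomial: a circle, for instance, contains no nonconstant polynomial curve. For subregular systems we use two further constructions. The first one applies when $C$ has interior points and does not need Assumption 1.

**Lemma 3.3.** *Let $l\ge2$ be even, let $g$ be subregular and of class $\mathcal C^l$, and let $g(0)+e\in\operatorname{int}C$. Then*

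$$p(x):=T_{l-1}g(x)+L\|x\|^le$$

*is subregular for all sufficiently large $L$.*

*Proof.* After a translation, $g(0)=0$. Choose $\beta>0$ such that $C$ contains the closed ball of radius $2\beta$ around $e$. For large $L$ we have, near $0$,

$$p(x)=g(x)+\tau(e+\xi),\qquad \tau:=L\|x\|^l,\quad\|\xi\|\le\beta.$$

Also $Dp(0)=Dg(0)=:A$. Let $x$ be small with $d:=\mathrm d(p(x),C)>0$, and put $\lambda:=\nu(p(x))/d$. Then

$$\langle\lambda,e\rangle+2\beta\le\sigma_C(\lambda)=\langle\lambda,\Pi(p(x))\rangle\le\|p(x)\|\le\beta/2.$$

Hence $\langle\lambda,e+\xi\rangle\le-\beta/2$, and therefore

$$\langle\lambda,g(x)\rangle-\sigma_C(\lambda)\ge d+\beta\tau/2,\qquad \mathrm d(g(x),C)\le d+(\|e\|+\beta)\tau.$$

With $\theta:=\beta/(2\|e\|+2\beta)$, inequality (2.1) gives $\theta\le\kappa_0(\|A^T\lambda\|+\epsilon)$. Choosing $\epsilon=\theta/(2\kappa_0)$, we find $p(x)\in K(A,2\kappa_0/\theta)$. Lemma 2.1 applies. □

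The second construction makes an algebraic mapping polynomial along a hypersurface, after a change of variables close to the identity. Its first part is a generic projection argument, in the spirit of [8]. Its second part sends the poles to infinity, as in the local embedding of varieties as hypersurfaces [12]. Congruences modulo $f$ refer to the ring of real analytic germs at $0$.

**Lemma 3.4.** *Let $k\ge1$, let $h$ have complexity at most $D$, and let $f\ne0$ be a polynomial of degree at most $D$ with $f(0)=0$. There are an analytic germ $\Phi(x)=x+O(\|x\|^{k+1})$ and a rational mapping $p$, with denominator nonzero at $0$, such that*

$$h\equiv p\circ\Phi\pmod f.$$

*If $h$ is rational, that is, $F=z$ in (2.4), then $p$ can be taken to be polynomial. In both cases the degrees in $p$ are bounded in terms of $n$, $k$ and $D$.*

*Proof.* Below, "bounded" means bounded in terms of $n$, $k$ and $D$.

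*The general case.* After a linear change of coordinates and a scaling, $f$ is monic in $x_n$. The ring $B:=\mathbb R[x,z]/(f,F)$ is a free $\mathbb R[x']$-module with basis

$$x_n^iz^j,\qquad i<\deg_{x_n}f,\quad j<\deg_zF.$$

Let $b$ be the column vector of these monomials.

The system $x'=0$, $f=F=0$ has finitely many complex solutions. Choose $\epsilon\in\mathbb R$ such that

$$t:=x_n+\epsilon z^{k+1}$$

vanishes at none of them except the origin. The ideal $(x',t,f,F)$ then has the origin as its only complex zero. The differentials of $x'$, $t$ and $F$ are independent there. Hence this ideal is the maximal ideal $(x,z)$, that is, $B/(x',t)B=\mathbb R$.

Consequently $b=c+tEb$ in $B/(x')B$ for a real vector $c$ and a real matrix $E$. Division by $F$ and $f$ gives $tb=H(x')b$ in $B$, where $H$ is a polynomial matrix of bounded degree. Thus $b=c+EH(0)b$ in $B/(x')B$. This is a linear relation with constant coefficients among the basis elements, one of which is $1$, so it holds in $B$ as well. We can rewrite it as

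$$b=c+M(x',t)\,b,\qquad M(x',t):=E\big(tI-H(x')+H(0)\big).$$

Here $M(0,0)=0$, and Cramer's rule gives

$$\det(I-M)\,b=\operatorname{adj}(I-M)\,c\quad\text{in }B.$$

Now substitute $z=\zeta(x)$ and put

$$\Phi(x):=\big(x',\,x_n+\epsilon\zeta(x)^{k+1}\big).$$

Each entry of $b$ becomes congruent modulo $f$ to a rational function of $\Phi$ that has bounded degree and is regular at $0$. The same follows for the numerator and denominator in (2.4), which are $\mathbb R[x']$-combinations of these entries with coefficients of bounded degree. Since $f(0)=0$, the function representing the denominator does not vanish at $0$. The quotient is the required $p$.

*The rational case.* Let $h=P(x)/u(x)$. Irreducible factors of $f$ that do not vanish at $0$ are units among the analytic germs, so we remove them. Then $f$ and $u$ are coprime. Their common complex zeros form a set of dimension at most $n-2$ that avoids $0$, so a generic line through $0$ misses it. We can therefore choose real linear coordinates in which $f$ is, up to a constant factor, monic in $x_n$, of degree $d$ say, and $f(0,x_n)$ and $u(0,x_n)$ have no common complex root.

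The resultant $\rho(x')$ of $f$ and $u$ with respect to $x_n$ satisfies $\rho(0)\ne0$ and $\rho\equiv wu\pmod f$ for a polynomial $w$. Both $\rho$ and $w$ have bounded degree. Normalize so that $\rho(0)=1$, and set

$$t:=x_n+\frac{(1-\rho)^{k+1}}{\rho}=x_n+\frac1\rho+a(x'),\qquad\Phi(x):=(x',t),$$

where $a$ is a polynomial. Then $\Phi(x)=x+O(\|x\|^{k+1})$. Substituting $x_n=t-a-1/\rho$ into $f$ gives

$$f(x)=(-1/\rho)^d+\sum_{i<d}f_i(x',t)\rho^{-i}$$

with polynomials $f_i$ of bounded degree. Multiplication by $\rho^{d-1}$ shows that $1/\rho$ is congruent modulo $f$ to a polynomial in $\Phi$ of bounded degree. Hence the same is true of $x_n$, and of $h\equiv wP/\rho$. □

**Proposition 3.5.** *Let Assumption 1 hold. For all $n$, $k\ge1$ and $D$ there is a number $D'$ such that every subregular germ $h$ of complexity at most $D$ agrees to order $k$ with a subregular polynomial mapping of degree at most $D'$.*

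*Proof.* Suppose first that $0$ lies in the closure of the interior of $\Omega_h$. By the identity theorem, $h$ maps a ball around $0$ into the affine hull of $C$. If this hull is a point, $h$ is constant. Otherwise we apply Lemma 3.3 within the affine hull, with $l$ the even number among $k+1$ and $k+2$.

Suppose now that $\Omega_h$ has empty interior near $0$. By (2.4), the intersections of the sets $\Omega_h$ with sufficiently small balls belong to a single semialgebraic family, depending only on $C$, $n$ and $D$. By (F1), each is described by sign conditions on a bounded number of polynomials of bounded degree. A point of the set at which none of the nonzero polynomials vanishes would be an interior point. So their product vanishes on $\Omega_h$ near $0$. Multiplying it by $x_1^{k+1}$, we obtain a polynomial $f\ne0$ of bounded degree with

$$f=0\ \text{ on $\Omega_h$ near }0,\qquad f(x)=O(\|x\|^{k+1}).$$

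Take $p$ and $\Phi$ from Lemma 3.4. Then $p\circ\Phi$ equals $h$ on $\Omega_h$ near $0$ and agrees with $h$ to order $k$. By Lemma 2.2 it is subregular, with the same solution set near $0$. Therefore $p$ is subregular and agrees with $h$ to order $k$. Its solution set near $0$ is $\Phi(\Omega_h)$, which again has empty interior.

The mapping $p$ is rational of bounded degree. Repeating the argument with $p$ in place of $h$, and using the rational case of Lemma 3.4, gives the polynomial mapping. □

### 3.3. The strongest necessary conditions of every order

We identify polynomial mappings of degree at most $k$ with their coefficient vectors.

**Theorem 3.6.** *Let $C\subset\mathbb R^m$ be closed, convex and semialgebraic, and let $n,k\ge1$. There is a number $N\ge k$ such that, for every polynomial mapping $q:\mathbb R^n\to\mathbb R^m$ of degree at most $k$ with $q(0)\in C$, the following are equivalent:*

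- *(a) $q=T_kg$ for a subregular polynomial mapping $g$ of degree at most $N$;*
- *(b) $q=T_kg$ for a subregular mapping $g$ of class $\mathcal C^\infty$;*
- *(c) $q=T_kg$ for a subregular mapping $g$ of class $\mathcal C^N$;*
- *(d) $q=T_kg$ for a polynomial mapping $g$ of degree at most $N$ that satisfies $(*_N)$.*

*In particular, $\mathcal R_k$ is semialgebraic. If $C$ is given by a formula with rational coefficients, then such an $N$ and a quantifier free formula for $\mathcal R_k$ can be computed from that formula, $n$ and $k$.*

*Proof.* For every $N\ge k$, the implications (a)⇒(b)⇒(c) are trivial. Also (c)⇒(d): a subregular $g$ satisfies $(*_N)$ by Lemma 2.1, and hence so does $T_Ng$.

The projection $\Pi$ is semialgebraic. So the sets $K(A,\kappa)$ are the closed fibers of a semialgebraic set, with parameter $(A,\kappa)$. Let $D$ be given by Proposition 3.2 for this family, let $D'$ be given by Proposition 3.5, and put

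$$N:=\max\{k,D,D'\}.$$

Let $g$ be as in (d), with $A=Dg(0)$. By (2.2) and Proposition 3.2, there is a germ $h$ of complexity at most $D$ with $T_kh=q$ that maps a neighborhood of $0$ into $K(A,2\kappa)$. Since $k\ge1$, we have $h(0)\in C$ and $Dh(0)=A$. Lemma 2.1 shows that $h$ is subregular, and Proposition 3.5 gives (a).

For fixed $N$, both (a) and (d) are first order formulas in the coefficients of $q$. Thus $\mathcal R_k$ is semialgebraic by (F1). If $C$ is defined over the rationals, we can decide successively for $N=k,k+1,\dots$ whether (d) implies (a) for all $q$. We have shown that this search terminates. At that point all four statements are equivalent, and eliminating the quantifiers from (a) gives a formula for $\mathcal R_k$. □

*Remark 3.7.* If $C$ has interior points, Lemma 3.3 shows that (a), (b) and (c) are equivalent with $N=k+2$, even without Assumption 1. Example 4.3 shows that both improvements fail for sets without interior points.

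## 4. Application to optimality conditions, and examples

Metric subregularity is a standard constraint qualification for the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\in C.\tag{4.1}$$

Call the pair $(f,g)$ *qualified optimal* if $g$ is subregular and $0$ is a local minimizer of (4.1). The strongest necessary optimality condition of order $k$ under this constraint qualification is the description of all pairs $(T_kf,T_kg)$ that arise in this way.

**Corollary 4.1.** *Let $C\subset\mathbb R^m$ be closed, convex and semialgebraic, and let $n,k\ge1$. There is a number $N$ such that every qualified optimal pair of class $\mathcal C^N$ agrees to order $k$ with a qualified optimal pair of polynomial mappings of degree at most $N$. Hence the Taylor polynomials of order $k$ of qualified optimal $\mathcal C^\infty$ pairs form a semialgebraic set. This set is computable if $C$ is given by a formula with rational coefficients.*

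*Proof.* Increasing $k$ if necessary, assume that $k$ is odd. Assume also that $f(0)=0$. Take $N$ from Theorem 3.6 for the set $C\times\mathbb R_+$ and the order $k+2$.

The mapping $(g,\|x\|^2f)$ is subregular with respect to $C\times\mathbb R_+$, because its solution set near $0$ is $\Omega_g$ and its residual is at least that of $g$. So it agrees to order $k+2$ with a subregular polynomial mapping $(p,\phi)$ of degree at most $N$.

Since $D\phi(0)=0$, Lemma 2.2 gives

$$\phi(x)_-\le\tfrac12\big(\mathrm d(p(x),C)+\phi(x)_-\big)$$

near $0$. Thus $\phi(x)_-\le\mathrm d(p(x),C)$. It follows that $\phi\ge0$ on $\Omega_p$ near $0$, and that $p$ is subregular with respect to $C$.

Finally, $\phi=\|x\|^2T_kf+O(\|x\|^{k+3})$. For large $L$, the polynomial

$$\tilde f:=T_kf+L\|x\|^{k+1}$$

therefore satisfies $\|x\|^2\tilde f\ge\phi$ near $0$. So $(\tilde f,p)$ is qualified optimal. For polynomial pairs of degree at most $N$, being qualified optimal is a first order property, and the remaining claims follow from (F1). □

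The first example shows that $\mathcal R_2$ can be smaller than the set described by the necessary condition in [9, Thm. 4.1].

*Example 4.2.* Consider the system

$$x_2-x_1^2\le0,\qquad -x_2-x_1^2\le0,\qquad x_1x_2=0.$$

The critical directions are the multiples of $(1,0)$. The multipliers are the triples $(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1=\lambda_2\ge0$. The second order term in the direction $(\pm1,0)$ is $-4\lambda_1\le0$, so the necessary condition of [9] holds.

Suppose that $h$ is a subregular $\mathcal C^2$ mapping with the same derivatives up to order two. At small points with $|x_2|<x_1^2/2$, both inequalities hold strictly, so $\mathrm d(h(x),C)=|h_3(x)|$. Lemma 2.2, applied to $\pm h_3$, forces $h_3=0$ on this open set. By continuity $D^2h_3(0)=0$, a contradiction.

The second example shows how second order data can force an exact identity. It marks the limits of Theorem 3.6.

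*Example 4.3.* Let $\psi$ be convex and of class $\mathcal C^2$ on $[-\frac12,\frac12]$, with $\psi(0)=\psi'(0)=0$. Put

$$C=\{y\in\mathbb R^4\mid |y_1|\le\tfrac12,\ y_2\ge\psi(y_1),\ y_3\ge0,\ y_4=0\},$$

$$g(x)=(x_1,\ \psi(x_1)-x_2,\ x_2,\ x_2^2).$$

Near $0$, the distance $\mathrm d(y,C)$ is comparable to $(y_2-\psi(y_1))_-+(y_3)_-+|y_4|$. Hence $\Omega_g=\{x_2=0\}$ near $0$, and $g$ is subregular.

Let $h$ be any subregular $\mathcal C^2$ mapping with $T_2h=T_2g$. We claim that

$$h_2=\psi(h_1)\quad\text{on the curve $\{h_3=0\}$ near }0.\tag{4.2}$$

Use $(s,w):=(h_1,h_3)$ as local coordinates, and put

$$\chi:=h_2-\psi(s),\qquad r:=\chi_-+w_-+|h_4|.$$

The functions $\chi+w$ and $\pm h_4$ have zero derivative at $0$ and are nonnegative on $\Omega_h$. By Lemma 2.2,

$$(\chi+w)_-+|h_4|\le r/2\quad\text{near }0.$$

For $w=0$ the left side equals $r$. So the curve $\{h_3=0\}$ lies in $\Omega_h$ near $0$, and $\chi(s,0)\ge0$.

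If $\chi(s,0)>0$, then $r=|h_4|$ at $(s,w)$ for small $w\ge0$, and hence $h_4(s,w)=0$ there. This gives $\partial_w^2h_4(s,0)=0$. For small $s$ that is impossible, because $\partial_w^2h_4(0,0)=2$. This proves (4.2).

By (4.2) and the inverse function theorem, $\psi$ is as smooth as $h$ near $0$, and it is semialgebraic near $0$ if $h$ is polynomial. Three choices of $\psi$ are instructive.

1. Let $\psi(s)=|s|^{2j+1}$ with an integer $j\ge1$. Then $C$ is semialgebraic, and $T_2g$ belongs to a subregular mapping of class $\mathcal C^{2j}$ but to none of class $\mathcal C^{2j+1}$. So $N\ge2j+1$ in Theorem 3.6, although $n=k=2$ and $m=4$.

2. Let $\psi(s)=e^s-1-s$. Then $g$ is analytic, but no subregular polynomial mapping agrees with it to order two. So Assumption 1 cannot be dropped.

3. Let $\psi(s)=1-\sqrt{1-s^2}$. Theorem 3.6 provides a subregular polynomial mapping $h$ with $T_2h=T_2g$. Its solution set near $0$ cannot be the line $\{x_2=0\}$, since (4.2) would then give a nonconstant polynomial curve in a circle. So the solution set must be allowed to move, as it does in Lemma 3.4.

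## References

[1] C. Andradas, L. Bröcker, J. M. Ruiz, *Constructible sets in real geometry*, Springer, Berlin, 1996.

[2] M. Artin, *Algebraic approximation of structures over complete local rings*, Publ. Math. IHÉS, 36 (1969), pp. 23–58.

[3] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, Berlin, 2006.

[4] J. Becker, J. Denef, L. Lipshitz, L. van den Dries, *Ultraproducts and approximation in local rings I*, Invent. Math., 51 (1979), pp. 189–203.

[5] M. Benko, M. Červinka, T. Hoheisel, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, Set-Valued Var. Anal., 30 (2022), pp. 143–177.

[6] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, J. Zhou, *Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems*, arXiv:2203.10015.

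[7] J. Bochnak, M. Coste, M.-F. Roy, *Real algebraic geometry*, Springer, Berlin, 1998.

[8] J. Bochnak, W. Kucharz, *Local algebraicity of analytic sets*, J. Reine Angew. Math., 352 (1984), pp. 1–14.

[9] H. Gfrerer, *Second order conditions for metric subregularity of smooth constraint systems*, NuMa-Report 2010-06, Johannes Kepler University Linz, 2010.

[10] H. Gfrerer, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

[11] H. Gfrerer, D. Klatte, *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Program., 158 (2016), pp. 35–75.

[12] Z. Jelonek, *Local characterization of algebraic manifolds and applications to components of the set $S_f$*, Ann. Polon. Math., 75 (2000), pp. 7–13.

[13] M. H. Li, K. W. Meng, X. Q. Yang, *On error bound moduli for locally Lipschitz and regular functions*, Math. Program., 171 (2018), pp. 463–487; numbering as in arXiv:1608.03360.

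[14] M. Raynaud, *Anneaux locaux henséliens*, Lecture Notes in Math. 169, Springer, Berlin, 1970.
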